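# A Step Size That Removes the Logarithmic Factor from the Large-Update Iteration Bound of the Clayton Kernel Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the large-update primal-dual interior-point method for linear optimization generated by the Clayton kernel function of Bounibane and Bounibane, with parameter $\lambda>0$. For a fixed update parameter, a threshold $1\le\tau=\mathcal O(n)$, and a centered feasible start, its known iteration bound is $\mathcal O\big((\lambda+1)n^{(\lambda+2)/[2(\lambda+1)]}\log(n/\varepsilon)\big)$. At best, this is the benchmark order $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$. We keep the kernel, the search direction, and the stopping tests, and introduce a new closed-form step size. For $\lambda=\mathcal O(\log n)$, it removes the factor $\lambda+1$. For $\lambda=\Theta(\log n)$, the bound becomes

$$\mathcal O\Big(\sqrt n\,\log\Big(\frac n\varepsilon\Big)\Big),$$

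which is the order known for small-update methods. The analysis is amortized and does not require the proximity function to decrease. It applies to barrier kernels of quadratic growth with a nonincreasing second derivative. In the same setting, it gives the same improvement for the two standard self-regular kernels. For every function $f(n)\to\infty$, it also gives a single kernel, independent of $n$, with the bound $\mathcal O(\sqrt n\,f(n)\log(n/\varepsilon))$. The results extend to monotone linear complementarity problems and to semidefinite optimization with Nesterov–Todd scaling.

**Keywords:** interior-point methods, kernel functions, linear optimization, large-update methods, step size, complexity analysis.

## 1 Introduction and Historical Background

A kernel-based interior-point method (IPM) is specified by a kernel function, a rule for reducing the barrier parameter, and a step size. Most attempts to improve the iteration bound have changed the kernel function. This paper changes the step size.

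Polynomial-time IPMs originate in the work of Karmarkar [6], and their primal-dual form is due to Megiddo [9] and to Kojima, Mizuno, and Yoshise [7]. Small-update methods multiply the barrier parameter by $1-\Theta(1/\sqrt n)$ and need $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations. Large-update methods reduce it by a constant factor. With the logarithmic kernel, their bound is only $\mathcal O(n\log(n/\varepsilon))$; see Roos, Terlaky, and Vial [13].

Peng, Roos, and Terlaky [11, 12] narrowed this gap with self-regular kernels of barrier degree $q$. Their bound $\mathcal O(q\,n^{(q+1)/(2q)}\log(n/\varepsilon))$ becomes

$$\mathcal O\Big(\sqrt n\,\log n\,\log\Big(\frac n\varepsilon\Big)\Big)\tag{1}$$

for $q=\Theta(\log n)$. Bai, El Ghami, and Roos [2] extended the analysis to eligible kernels, and (1) has served as the benchmark since then. The design of new kernels continues. For example, Touil and Fathi-Hafshejani [14] propose one in order to bridge the large-update and small-update bounds.

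Recently, Bounibane and Bounibane [4] used the generator of the Clayton copula to define

$$\psi_B(t)=t^2-1-\log t+\frac{t^{-\lambda}-1}{\lambda},\qquad\lambda>0.\tag{2}$$

They proved the large-update bound

$$\mathcal O\Big((\lambda+1)\,n^{(\lambda+2)/[2(\lambda+1)]}\log\Big(\frac n\varepsilon\Big)\Big),\tag{3}$$

which gives (1) for $\lambda=\frac12\log n-1$. The factor $\lambda+1$ enters through the curvature of the barrier term, because the step is made short enough to guarantee that the proximity function decreases.

In this paper, we give up that guarantee. We fix a floor $\omega>0$ for the scaled variables and take a step whose length is a fixed fraction of their distance from the floor, subject to two caps. Steps that mainly lower the large variables make direct progress. Steps that mainly lift the small variables are charged to the other steps through an auxiliary potential. Under the hypotheses of [4], this improves (3) by a factor of order at least $\min\{\lambda+1,\log n\}$ for every $\lambda>0$ (Theorem 11). In particular, the parameter choice of [4] now gives $\mathcal O(\sqrt n\log(n/\varepsilon))$. We know of no earlier bound of this order for the directions of [4, 11, 12].

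The order $\mathcal O(\sqrt n\log(n/\varepsilon))$ is known for other long-step algorithms. The closest is that of Ai and Zhang [1], who split the Newton right-hand side into its positive and negative parts and give the two resulting directions different step sizes. We borrow from their analysis the separate treatment of the two parts and the use of an $\ell_1$ estimate for the second-order term. Our algorithm, however, uses one direction and one step size. The methods of Lee and Sidford [8], based on weighted paths, and of Jiang, Kyng, and Zöcklein [5], who recenter without Newton steps, lie outside the kernel framework. We do not claim to improve their bounds.

Section 2 recalls the algorithm. Section 3 introduces the class of kernels and three auxiliary functions. Section 4 defines the step size and proves the iteration bounds. Section 5 treats other kernels, and Section 6 treats other problem classes.

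We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $e$ for the vector of ones. Operations and inequalities on vectors are componentwise. Logarithms are natural.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We consider the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

As in [4], we are given a strictly feasible point $(x^0,y^0,s^0)$ with $x^0s^0=\mu^0e$. For a strictly feasible point, a direction $(\Delta x,\Delta y,\Delta s)$, and $\mu>0$, set

$$v=\sqrt{\frac{xs}{\mu}},\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s}.$$

A kernel function $\psi$ determines

$$\Phi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=-\nabla\Phi(v),\qquad\delta=\tfrac12\|g\|.$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=g.\tag{4}$$

The first two equations imply $d_x^Td_s=0$.

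**Algorithm 1: Generic primal-dual interior-point method**

Input: a kernel $\psi$, a threshold $\tau\ge1$, an update parameter $0<\theta<1$, an accuracy $0<\varepsilon<n\mu^0$, and the point $(x^0,y^0,s^0)$.

1. Set $(x,y,s,\mu)=(x^0,y^0,s^0,\mu^0)$.
2. While $n\mu\ge\varepsilon$ (outer iteration):
   - (a) Replace $\mu$ by $(1-\theta)\mu$ and recompute $v$.
   - (b) While $\Phi(v)>\tau$ (inner iteration): solve (4), choose a step size $\alpha$, add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, and recompute $v$.

The number of outer iterations is at most

$$\Big\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\Big\rceil.\tag{5}$$

By the *large-update setting* we mean that $\theta\in(0,1)$ is fixed, $1\le\tau=\mathcal O(n)$, and $\mu^0=1$. Throughout, we use the quantity

$$R=\frac{\sqrt n+\sqrt{2\tau}}{\sqrt{1-\theta}},\tag{6}$$

which is $\Theta(\sqrt n)$ in that setting.

## 3 The Kernel Functions and Their Properties

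### 3.1 Kernel Functions of Quadratic Type

**Definition 1.** *A twice continuously differentiable function $\psi:(0,\infty)\to\mathbb R$ with $\psi(1)=\psi'(1)=0$ is a kernel of quadratic type with constant $M$ if $\psi''$ is nonincreasing, $\psi''\ge1$, and $\psi'(t)\le Mt$ for $t\ge1$.*

The Clayton kernel (2) satisfies

$$\psi_B'(t)=2t-\frac1t-t^{-\lambda-1},\qquad\psi_B''(t)=2+\frac1{t^2}+(\lambda+1)t^{-\lambda-2}.\tag{7}$$

It is therefore of quadratic type with $M=2$ for every $\lambda>0$. Until Section 4.4, $\psi$ is an arbitrary kernel of quadratic type.

**Lemma 2.** *There is a nonincreasing function $\ell\ge1$ such that $\psi'(t)=\ell(t)(t-1)$. Moreover,*

$$\tfrac12\|v-e\|^2\le\Phi(v)\le\|g\|\,\|v-e\|,\qquad\|v-e\|\le\|g\|.\tag{8}$$

*Proof.* Take $\ell(t)=\int_0^1\psi''(1+\xi(t-1))\,d\xi$. From $\psi''\ge1$ and convexity,

$$\tfrac12(t-1)^2\le\psi(t)\le(t-1)\psi'(t).$$

Summation and the Cauchy–Schwarz inequality give the bounds on $\Phi$. The last inequality follows from $\ell\ge1$. □

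### 3.2 The Floor and Three Auxiliary Functions

**Definition 3.** *A floor is a number $\omega>0$ such that*

$$-\psi'(2\omega)\ge MR.\tag{9}$$

*Necessarily $\omega<\frac12$. For a given floor, we put $G=-\psi'(1-\omega/2)>0$.*

Fix a floor $\omega$, and define

$$\chi(t)=\begin{cases}\dfrac{1-t}{\omega}+\dfrac{\omega}{t-\omega}-\dfrac{\omega}{1-\omega},&\omega<t\le1,\\[2mm]0,&t\ge1.\end{cases}$$

This function is nonnegative, nonincreasing, and convex. For $v>\omega e$, let

$$L(v)=\sum_{i=1}^n\chi(v_i),\qquad U(v)=\sum_{i=1}^n\max\{v_i^2-1,0\},\qquad E(v)=\|v-e\|^2.$$

Thus $L$ measures the coordinates below $1$, and $U$ measures those above $1$. The three functions are needed only for the analysis.

### 3.3 Effect of a Barrier-Parameter Update

**Lemma 4.** *Let $v>\omega e$, $\Phi(v)\le\tau$, and $\beta=(1-\theta)^{-1/2}$. Then $\beta v>\omega e$, and*

$$n+U(\beta v)\le R^2,\qquad L(\beta v)\le\Big(1-\frac{\theta\omega}{2}\Big)L(v).$$

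*Proof.* We have $\beta\ge1+\theta/2$, so $\beta v>\omega e$. By (8),

$$\sqrt{n+U(\beta v)}=\|\max\{\beta v,e\}\|\le\beta\,\|\max\{v,e\}\|\le\beta\big(\sqrt n+\|v-e\|\big)\le R.$$

Let $t>\omega$. If $\beta t\ge1$, then $\chi(\beta t)=0$. Otherwise, convexity and $\chi(1)=0$ give

$$\chi(\beta t)\le\frac{1-\beta t}{1-t}\,\chi(t)\le\big(1-(\beta-1)t\big)\chi(t)\le\Big(1-\frac{\theta\omega}2\Big)\chi(t).$$

Summation proves the last assertion. □

## 4 Complexity Analysis for Linear Optimization

### 4.1 Step-Size Selection

Consider an inner iteration that starts at $v>\omega e$. Number the coordinates so that $v_1=\min_iv_i$. Since $\Phi(v)>\tau$, we have $\delta>0$. The new step size is

$$\alpha=\min\Big\{\frac1{\ell(v_1)},\ \frac{r}{4\delta}\Big\},\qquad\text{where}\quad r=\min\{v_1-\omega,\ \omega\}.\tag{10}$$

Here $\ell(t)=\psi'(t)/(t-1)$ for $t\ne1$, and $\ell(1)=\psi''(1)$. Clearly $0<\alpha\le1$. We write

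$$\gamma=\alpha\delta,\qquad\nu=\min\{v_1,1\},\qquad z=v+\frac\alpha2\,g.$$

Then $\|z-v\|=\gamma$. From (10) and $2\omega<1$,

$$\nu\ge\omega+r\ge2r\ge8\gamma.\tag{11}$$

Since $\ell$ is nonincreasing,

$$z_i-1=\Big(1-\frac{\alpha\ell(v_i)}2\Big)(v_i-1),\qquad0<\alpha\ell(v_i)\le1.\tag{12}$$

Hence $z_i$ lies between $v_i$ and $1$, and in particular $z_i\ge\nu$.

The next lemma shows that the new scaled vector is obtained from $z$ by a downward perturbation of small $\ell_1$ norm. Its proof uses the standard identity $\|d_x-d_s\|=\|d_x+d_s\|$; see [13].

**Lemma 5.** *The step (10) is strictly feasible. The new scaled vector $v^+$ satisfies*

$$(v^+)^2=z^2-u,\qquad u\ge0,\qquad\|u\|_1\le\gamma^2.\tag{13}$$

*Consequently, $p=z-v^+$ satisfies*

$$p\ge0,\qquad\|p\|_1\le\frac{\gamma^2}{\nu}\le\frac\gamma8,\qquad v^+\ge\Big(\omega+\frac{31}{32}\,r\Big)e.\tag{14}$$

*Proof.* Let $h=\frac\alpha2(d_x-d_s)$. Then

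$$\|h\|^2=\gamma^2-\alpha^2d_x^Td_s=\gamma^2.\tag{15}$$

The new point is $x^+=(x/v)(z+h)$, $s^+=(s/v)(z-h)$. It is positive because $|h_i|\le\gamma<\nu\le z_i$. Multiplication gives (13) with $u=h^2$.

By (13), $p_i=u_i/(z_i+v_i^+)$ lies in $[0,u_i/\nu]$. The bounds (14) now follow from (11), $z_i\ge\omega+r$, and $\gamma/8\le r/32$. □

By Lemmas 4 and 5 and induction, every iterate satisfies $v>\omega e$. The step size is therefore always defined.

### 4.2 Change of the Auxiliary Functions During an Inner Iteration

Let $I=\{i:v_i<1\}$ and $J=\{i:v_i>1\}$. The vector $g$ is positive on $I$, negative on $J$, and zero elsewhere. We call an inner iteration

- a *lifting step* if $\gamma=r/4$ and $\|g_I\|\ge\|g_J\|$;
- a *lowering step* if $\gamma=r/4$ and $\|g_I\|<\|g_J\|$;
- a *short step* if $\gamma<r/4$.

The following lemma is the main estimate. Its constants depend neither on the curvature of $\psi$ nor on the distance to the floor.

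**Lemma 6.** *Every inner iteration satisfies $L(v^+)\le L(v)+\frac1{15}$. A lifting step satisfies $L(v^+)\le L(v)-\frac1{10}$.*

*Proof.* Since $r\le\omega$, the function $\chi$ is Lipschitz on $[\omega+\frac{31}{32}r,\infty)$ with constant

$$\frac1\omega+\Big(\frac{32}{31}\Big)^2\frac{\omega}{r^2}\le\Big(\frac{32}{31}\Big)^2\,\frac{r+\omega}{r^2}.$$

By (11) and (14), $\|p\|_1\le r^2/[16(\omega+r)]$. Therefore

$$L(v^+)-L(z)\le\frac1{16}\Big(\frac{32}{31}\Big)^2=\frac{64}{961}<\frac1{15}.\tag{16}$$

Since $z_i$ lies between $v_i$ and $1$, we have $\chi(z_i)\le\chi(v_i)$ for every $i$. This proves the first assertion.

Now consider a lifting step, and put $a=\frac\alpha2g_I$. Then $\|a\|\ge\gamma/\sqrt2>0$, so $1\in I$. Because $\psi'$ is increasing, $a_1$ is the largest entry of $a$. Hence

$$a_1\|a\|_1\ge\|a\|^2.\tag{17}$$

For $i\in I$ we have $z_i=v_i+a_i\le1$. We keep the decrease of the linear part of $\chi$ for all $i\in I$, and that of the reciprocal part for $i=1$. This gives

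$$L(v)-L(z)\ge\frac{\|a\|_1}{\omega}+\frac{\omega\,a_1}{(v_1-\omega)(v_1-\omega+a_1)}.$$

If $r=\omega$, the first term is at least $\|a\|/r$. Otherwise $r=v_1-\omega$. Using $a_1\le\gamma\le r$, the arithmetic–geometric mean inequality, and (17), we then obtain

$$L(v)-L(z)\ge\frac{\|a\|_1}{\omega}+\frac{\omega a_1}{2r^2}\ge\frac{\sqrt{2a_1\|a\|_1}}{r}\ge\frac{\|a\|}{r}.$$

In both cases,

$$L(v)-L(z)\ge\frac{\gamma}{\sqrt2\,r}=\frac1{4\sqrt2}>\frac16.$$

Together with (16), this proves the second assertion. □

**Lemma 7.** *Every inner iteration satisfies $U(v^+)\le U(v)$. A lowering step satisfies*

$$\sqrt{U(v^+)}\le\sqrt{U(v)}-\frac{\omega}{12\sqrt M}.$$

*Proof.* From $v^+\le z$ and (12), we get $U(v^+)\le U(z)\le U(v)$. By Lemma 4, it follows that $n+U(v)\le R^2$ at every inner iteration. Hence

$$\|g_J\|\le M\|v_J\|\le MR.$$

Consider a lowering step. If $v_1\le2\omega$, then (9) gives $\|g_I\|\ge g_1\ge MR\ge\|g_J\|$, a contradiction. Thus $r=\omega$ and $\gamma=\omega/4$.

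Let $T=\sum_{i\in J}(v_i+1)|g_i|$. For $i\in J$ we have $v_i-1\le|g_i|\le Mv_i$. Therefore

$$T\ge U(v)>0,\qquad\|g\|^2\le2\|g_J\|^2\le2MT.$$

Since $z_i\ge1$ on $J$,

$$U(v)-U(z)=\sum_{i\in J}(v_i+z_i)\frac\alpha2|g_i|\ge\frac{\gamma T}{\|g\|}\ge\gamma\sqrt{\frac{U(v)}{2M}}.$$

Consequently,

$$\sqrt{U(v)}-\sqrt{U(v^+)}\ge\frac{U(v)-U(v^+)}{2\sqrt{U(v)}}\ge\frac{\omega}{8\sqrt{2M}}\ge\frac{\omega}{12\sqrt M}.\qquad\square$$

**Lemma 8.** *Every inner iteration satisfies $E(v^+)\le(1-\alpha/2)E(v)$.*

*Proof.* Let $Q=\sum_i\ell(v_i)(v_i-1)^2$, so that $Q\ge E(v)$. For $0\le\xi\le1$ we have $(1-\xi/2)^2\le1-3\xi/4$. Thus (12) gives

$$E(z)\le E(v)-\tfrac34\alpha Q.$$

From $z_i\ge\nu$ and (14),

$$E(v^+)-E(z)=2(e-z)^Tp+\|p\|^2\le\frac{2(1-\nu)\gamma^2}{\nu}+\frac{\gamma^2}{64}.$$

Next,

$$\gamma^2=\frac{\alpha^2}4\sum_i\ell(v_i)^2(v_i-1)^2\le\frac{\alpha^2\ell(v_1)Q}{4}\le\frac{\alpha Q}4.$$

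Also $(1-\nu)\ell(v_1)\le|g_1|\le2\delta$. By (11), it follows that

$$\frac{2(1-\nu)\gamma^2}{\nu}\le\frac{\alpha(1-\nu)\ell(v_1)}{\nu}\cdot\frac{\alpha Q}2\le\frac{\gamma}{\nu}\,\alpha Q\le\frac{\alpha Q}8.$$

Altogether,

$$E(v^+)\le E(v)-\Big(\frac34-\frac18-\frac1{256}\Big)\alpha Q\le\Big(1-\frac\alpha2\Big)E(v).\qquad\square$$

### 4.3 Number of Inner Iterations

**Lemma 9.** *One outer iteration contains at most $12\sqrt M\,R/\omega$ lowering steps and at most $7G^2/\omega$ short steps.*

*Proof.* After a barrier-parameter update, $\sqrt U\le R$. The first bound therefore follows from Lemma 7.

In a short step, $\alpha=1/\ell(v_1)$ and $\alpha\delta<\omega/4$. Hence

$$\ell(v_1)\,|1-v_1|\le\|g\|<\frac\omega2\,\ell(v_1).$$

It follows that $v_1>1-\omega/2$, and so $\ell(v_1)\le\ell(1-\omega/2)=2G/\omega$. Therefore

$$\alpha\ge\frac{\omega}{2G},\qquad\|g\|<G.$$

Since $\Phi(v)>\tau\ge1$, the inequalities (8) show that

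$$G^{-2}<E(v)<G^2$$

at the start of every short step. In particular, $G>1$ if such a step occurs.

Suppose that an outer iteration contains at least $j\ge1$ short steps. By Lemma 8, $E$ does not increase during its inner loop, and each short step multiplies $E$ by at most $\exp(-\omega/(4G))$. Comparing the first and the $j$th short steps gives $(j-1)\omega/(4G)\le4\log G$. Since $\log G\le G/\mathrm e$,

$$j\le1+\frac{16\,G\log G}{\omega}\le\frac{7G^2}{\omega}.\qquad\square$$

**Theorem 10.** *Let $\psi$ be a kernel of quadratic type with constant $M$, let $\omega$ be a floor, and put*

$$K=\frac{20\sqrt M\,R+12\,G^2}{\omega}.\tag{18}$$

*Run Algorithm 1 with the step size (10). Then, for every $k$, the first $k$ outer iterations contain at most $kK$ inner iterations in total. No single outer iteration contains more than $2K/(\theta\omega)$ inner iterations.*

*Proof.* Let $P=(12\sqrt M\,R+7G^2)/\omega$, so that $\frac53P\le K$. By Lemma 9, each outer iteration contains at most $P$ steps that are not lifting steps.

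The function $L$ is nonnegative, equals zero at the start, and does not increase at an update. Consider any finite initial part of the run within the first $k$ outer iterations, and let $N$ be the number of its lifting steps. Lemma 6 gives

$$0\le\frac{kP}{15}-\frac{N}{10}.$$

Hence $N\le\frac23kP$. Every inner loop therefore terminates, and the total count is at most $\frac53kP\le kK$.

For the second assertion, put $\eta=\theta\omega/2$, and let $L_k$ be the value of $L$ just after the $k$th update. Then $L_1=0$, and Lemmas 4 and 6 give

$$L_{k+1}\le(1-\eta)\Big(L_k+\frac P{15}\Big).$$

By induction, $L_k+P/15\le P/(15\eta)$. By Lemma 6, the $k$th outer iteration has at most $10(L_k+P/15)\le2P/(3\eta)$ lifting steps. Its length is thus at most $P+2P/(3\eta)\le K/\eta$. □

### 4.4 Total Iteration Bound for the Large-Update Method

We now return to the Clayton kernel. For $\sigma>0$, define

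$$\omega_\sigma=\tfrac12\min\{\mathrm e^{-\sigma},\sigma\}.$$

Since $\mathrm e^{-3/5}<3/5$, we have $2\omega_\sigma\le3/5$. The inequality $-\log(1-\xi)\le\xi/(1-\xi)$, with $\xi=\omega_\sigma/2\le\min\{\sigma/4,\,3/20\}$, gives $-\log(1-\omega_\sigma/2)\le\sigma/3$. Hence, for every $q>0$,

$$(2\omega_\sigma)^{-q}\ge\mathrm e^{q\sigma},\qquad\Big(1-\frac{\omega_\sigma}2\Big)^{-q}\le\mathrm e^{q\sigma/3}.\tag{19}$$

**Theorem 11.** *Let $\lambda>0$. Run Algorithm 1 with the kernel $\psi_B$, the step size (10), and $\omega=\omega_\sigma$, where $\sigma=\log(2R)/(\lambda+1)$. Then the total number of inner iterations is at most*

$$106\,R\,\max\Big\{(2R)^{1/(\lambda+1)},\ \frac{\lambda+1}{\log(2R)}\Big\}\,\Big\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\Big\rceil.\tag{20}$$

*In the large-update setting, the following statements hold.*

*(a) If $\lambda=\mathcal O(\log n)$, the total number of inner iterations is*

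$$\mathcal O\Big(n^{(\lambda+2)/[2(\lambda+1)]}\log\Big(\frac n\varepsilon\Big)\Big).$$

*(b) If $\lambda=\Theta(\log n)$, each outer iteration contains $\mathcal O(\sqrt n)$ inner iterations, and the total number is*

$$\mathcal O\Big(\sqrt n\,\log\Big(\frac n\varepsilon\Big)\Big).$$

*Proof.* Put $q=\lambda+1$, so that $\mathrm e^{q\sigma}=2R$. By (7),

$$-\psi_B'(t)=\Big(\frac1t-2t\Big)+t^{-q}.$$

The term in parentheses is positive at $t=2\omega\le3/5$ and negative at $t=1-\omega/2\ge17/20$. Therefore (19) gives

$$-\psi_B'(2\omega)\ge2R,\qquad G\le(2R)^{1/3}.$$

Thus $\omega$ is a floor for $M=2$, and $G^2\le2R$. By (18),

$$K\le\frac{(20\sqrt2+24)R}{\omega}\le\frac{53R}{\omega}=106\,R\max\Big\{\mathrm e^{\sigma},\frac1\sigma\Big\}.$$

Theorem 10 and (5) prove (20).

In the large-update setting, $R=\Theta(\sqrt n)$, so $R\,\mathrm e^\sigma=\mathcal O(n^{(\lambda+2)/[2(\lambda+1)]})$ uniformly in $\lambda$. If $\lambda=\mathcal O(\log n)$, then $1/\sigma=\mathcal O(1)$, which proves (a). If $\lambda=\Theta(\log n)$, then $\sigma$ and $\omega$ are both $\Theta(1)$. Hence $K$ and $2K/(\theta\omega)$ are $\mathcal O(\sqrt n)$, which proves (b). □

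**Remark 12.** *In the large-update setting, the first term of the maximum in (20) improves (3) by a factor of order $\lambda+1$, and the second by a factor of order at least $\log n$. Part (b) includes the choice $\lambda=\frac12\log n-1$ of [4]. For $\lambda=\log(2R)-1$, the factor in front of the ceiling in (20) is less than $289R$.*

**Remark 13.** *Another step size, such as one from a ratio test, may be tried first. Accept it if the trial point is strictly feasible, lies above the floor, and has values of $L$, $U$, and $E$ no larger than those produced by (10). Otherwise use (10). If iterations are still classified by (10), the inequalities of Lemmas 6–8 remain valid, and so do Theorems 10 and 11.*

## 5 Application to Other Kernel Functions

Many kernels have the form

$$\psi(t)=\frac{t^2-1}2-\int_1^tB(\xi)\,d\xi,\tag{21}$$

where $B$ is positive, continuously differentiable, strictly decreasing, and convex, with $B(1)=1$ and $B(t)\to\infty$ as $t\downarrow0$. Such a kernel is of quadratic type with $M=1$. Every $\omega$ with $B(2\omega)\ge R+1$ is a floor, and $G\le B(1-\omega/2)$.

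**Table 1:** Factor multiplying $\log(n/\varepsilon)$ in the large-update bound. The first two rows are the standard self-regular kernels, with $1<q=\mathcal O(\log n)$.

| $B(t)$ | Bound in [2, 11, 12] | Bound with the step (10) |
|---|---|---|
| $t^{-q}$ | $q\,n^{(q+1)/(2q)}$ | $n^{(q+1)/(2q)}$ |
| $1+(t^{-q}-1)/q$ | $q\,n^{(q+1)/(2q)}$ | $n^{(q+1)/(2q)}$ |
| $t^{-2}\,\mathrm e^{1/t-1}$ | $\sqrt n\,\log^2n$ | $\sqrt n\,\log n$ |
| $\mathrm e^{1/t-1}$ | $\sqrt n\,\log^2n$ | $\sqrt n\,\log n$ |
| $\exp(\mathrm e^{1/t}-\mathrm e)$ | not treated | $\sqrt n\,\log\log n$ |

**Corollary 14.** *In the large-update setting, Algorithm 1 with the step size (10) and a suitable floor has the following bounds.*

*(a) For a kernel (21) that does not depend on $n$, the number of inner iterations is*

$$\mathcal O\Big(\frac{\sqrt n}{B^{-1}(R+1)}\,\log\Big(\frac n\varepsilon\Big)\Big).$$

*(b) The bounds in the last column of Table 1 hold.*

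*(c) For every function $f(n)\to\infty$, there is a kernel (21), independent of $n$, for which the number of inner iterations is $\mathcal O(\sqrt n\,f(n)\log(n/\varepsilon))$.*

*Proof.* (a) Take $\omega=\frac12B^{-1}(R+1)$. Then $G\le B(3/4)=\mathcal O(1)$, and Theorem 10 applies.

(b) In the first two rows,

$$1+\frac{t^{-q}-1}{q}\le B(t)\le t^{-q},\qquad0<t\le1.$$

Take $\omega=\omega_\sigma$ with $\sigma=\log(qR+1)/q$. By (19), $B(2\omega)\ge R+1$ and $G^2\le(qR+1)^{2/3}=\mathcal O(R)$. Moreover, $1/\sigma=\mathcal O(1)$ and $\mathrm e^\sigma=\mathcal O(R^{1/q})$. Hence $K=\mathcal O(R^{1+1/q})$.

The other rows follow from (a). The quantity $1/B^{-1}(R+1)$ is at most $1+\log(R+1)$ in the third and fourth rows, and equals $\log(\mathrm e+\log(R+1))$ in the fifth.

(c) For $j\ge1$, choose $N_j$ such that $f(n)\ge j+2$ for all $n>N_j$. Choose strictly increasing integers $k_j\ge j$ with $(1+1/j)^{k_j}\ge2N_j$, and let

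$$B(t)=c_0\sum_{j\ge1}(jt)^{-k_j},$$

where $c_0$ is determined by $B(1)=1$. The series is an entire function of $1/t$ with nonnegative coefficients, so $B$ has the properties required in (21). Also $c_0\ge\frac12$, because $\sum_jj^{-j}<2$.

For large $n$, put $j=\lfloor f(n)\rfloor-1\ge1$. Then $f(n)<j+2$, so $n\le N_j$. Since $R=\mathcal O(\sqrt n)$,

$$B\big(1/f(n)\big)\ge B\big(1/(j+1)\big)\ge N_j\ge n\ge R+1.$$

Thus $1/B^{-1}(R+1)\le f(n)$, and (a) applies. □

In particular, the last row of Table 1 improves on the benchmark (1) with a kernel that has no parameter.

## 6 Extension to Complementarity and Semidefinite Problems

The monotone linear complementarity problem asks for $x,s\ge0$ with $s=Fx+c$ and $xs=0$, where $\xi^TF\xi\ge0$ for all $\xi\in\mathbb R^n$. For this problem, the first two equations of (4) are replaced by $\Delta s=F\Delta x$.

In semidefinite optimization, the iterates are symmetric positive definite matrices $X,S$ of order $n$. The Nesterov–Todd scaling [10] provides a symmetric positive definite $D$ with

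$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

As in [12], the scaled directions are symmetric matrices satisfying $D_X+D_S=-\psi'(V)$ and $\operatorname{tr}(D_XD_S)=0$. The new point is

$$X^+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad S^+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.$$

We let $v$ be the vector of eigenvalues of $V$, and define $\Phi$, $g$, $\delta$, and $\alpha$ from $v$ as before.

**Theorem 15.** *Given a strictly feasible centered starting point, Theorems 10 and 11 and Corollary 14 hold for both problem classes, with the same constants.*

*Proof.* The estimates (14) and Lemmas 6–9 use the problem only through (13). For the complementarity problem, $d_x^Td_s\ge0$. The first equality in (15) then gives $\|h\|\le\gamma$, and Lemma 5 follows as before.

In the semidefinite case, put

$$Z=V-\frac\alpha2\psi'(V),\qquad H=\frac\alpha2(D_X-D_S).$$

The eigenvalues of $Z$ are the numbers $z_i\ge\nu$, and $\operatorname{tr}H^2=\gamma^2<\nu^2$. Hence $Z\pm H$ are positive definite, and the step is strictly feasible. The entries of $(v^+)^2$ are the eigenvalues of $(Z+H)(Z-H)$. The symmetric part of this matrix is $Z^2-H^2$.

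Since $H^2$ is positive semidefinite with trace $\gamma^2$, Weyl's monotonicity theorem shows that $Z^2-H^2$ has eigenvalues $z_i^2-u_i$ with $u\ge0$ and $\|u\|_1=\gamma^2$. Thus $\tilde v=\sqrt{z^2-u}$ satisfies (13).

A theorem of Ky Fan states that the real parts of the eigenvalues of a square matrix are majorized by the eigenvalues of its Hermitian part [3, Section III.5]. Therefore $(v^+)^2$ is majorized by $\tilde v^2$. In particular, $\min_iv_i^+\ge\min_i\tilde v_i>\omega$. The functions

$$\chi(\sqrt w),\qquad\max\{w-1,0\},\qquad(\sqrt w-1)^2$$

are convex for $w>\omega^2$. Hence $L$, $U$, and $E$ are no larger at $v^+$ than at $\tilde v$. Lemmas 6–8 therefore hold for $v^+$, and the remaining arguments are unchanged. □

## Conclusion

The factor $\lambda+1$ in the large-update bound for the Clayton kernel can be removed, for $\lambda=\mathcal O(\log n)$, by changing only the step size. With a centered feasible start, fixed $\theta$, $1\le\tau=\mathcal O(n)$, and $\lambda=\Theta(\log n)$, the method needs

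$$\mathcal O\Big(\sqrt n\,\log\Big(\frac n\varepsilon\Big)\Big)$$

iterations, each of which solves one linear system. For a general kernel of quadratic type, the bound is obtained from the growth constant $M$ and two values of $\psi'$, with no upper estimate of $\psi''$ near the boundary.

These are worst-case upper bounds, and we make no claim about computational performance. Future work may examine the safeguarded steps of Remark 13 numerically and extend the analysis to kernels whose growth is not quadratic.
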